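# Optimal query bounds for the Quantum Alphatron in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the training vectors are long, a kernel method spends most of its effort on reading them. Yang, Guo, Santha and Rebentrost estimate the degree-$d$ multinomial kernel matrix of $m$ unit vectors in $\mathbb R^n$ to entrywise error $\epsilon_K$ with $\tilde O(m^2d\sqrt n/\epsilon_K)$ quantum queries to the coordinates. We show that for $\epsilon_K\le 1/40$ and $n\ge m^2/\epsilon_K^3$, the optimal number of queries is $\tilde\Theta(m\sqrt{n/\epsilon_K})$. For vectors in the unit ball it is $\tilde\Theta(m\min\{n,\sqrt{nd/\epsilon_K}\})$.

We then determine the cost of learning itself, for learners that output the coefficients of a kernel expansion, as the Alphatron does. Let $M=B^2L^2/\epsilon_0$, where $B$ is the norm bound, $L\ge 1/B$ is the Lipschitz constant of the link, and $\epsilon_0$ is a small target error above the noise level. For data in the unit ball, a sigmoid-like link and $n\ge(Md/\epsilon_0)^2$, learning takes $\tilde\Theta(M\sqrt{nd})$ quantum queries and $\tilde\Theta(Mn)$ classical queries. The best quantum advantage in this setting is therefore $\sqrt{n/d}$, up to logarithms. All our bounds count queries, and we do not analyze gate counts.

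## 1 Introduction

Kernel methods are among the few tools for non-linear learning that come with distribution-free guarantees. The Alphatron of Goel and Klivans [2] is one example. It learns a monotone link applied to a noisy polynomial, and through this class it learns two-layer neural networks. Yang, Guo, Santha and Rebentrost [1] gave quantum versions for two scenarios. In the first, the dimension $n$ dominates all other parameters, and the kernel matrix is pre-computed from quantum queries to the coordinates of the examples. In the second, that matrix is supplied by an oracle. Their results are upper bounds. We study how far those of the first scenario can be improved.

Later work gives several ways to estimate a Gram matrix to entrywise error $\eta$. Van Apeldoorn, Gribling and Nieuwboer [3] estimate a single sum with $O(\sqrt{n/\eta})$ queries, which is optimal by [4]. Applied entry by entry, this costs $\tilde O(m^2\sqrt{n/\eta})$. Quantum spectral approximation [5] costs $\tilde O(m^{3/2}\sqrt n/\eta)$ coordinate queries, and building the sampling sketches of [6] by Grover search costs $\tilde O(m\sqrt n/\eta)$. Apers, Cornelissen and Wang [7] approximate matrix products by quantum mean estimation, but only after reading the whole input.

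For learning, Clarkson, Hazan and Woodruff [8] train margin classifiers in sublinear time, and our classical rate has the same form as theirs. Li, Chakrabarti and Wu [9] give a quantum version that is tight at constant accuracy. For linear regression with constant norm, Hazan and Koren [10] read $O(n/\epsilon_0^2)$ coordinates. Chen and de Wolf [11] show that no quantum speedup in $n$ is possible if the weight vector has to be written out. Lower bounds for other oracles, which return kernel entries or feature states, appear in [12, 13, 14].

In this work, we settle the query complexity of both pre-computation and learning when $n$ exceeds a fixed polynomial in the other parameters. For unit vectors, the whole kernel matrix costs $\tilde\Theta(m\sqrt{n/\epsilon_K})$ queries. Compared with [1], this removes one factor of $m$, takes the square root of the precision factor, and makes the dependence on the degree logarithmic. In the unit ball, a factor $\sqrt d$ is unavoidable.

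Learning is cheaper than pre-computation. Our learner uses $O(M/\epsilon_0)$ examples but searches inside only $\tilde O(M)$ of them. Its leading cost is $\tilde O(M\sqrt{nd})$, where the bound in [1] is at least $M^3d\sqrt n/\epsilon_0^3$. We prove a matching lower bound on the unit ball, for sigmoid-like links and small target error. It holds for every learner that outputs kernel coefficients, however many examples it takes. For unit vectors, our learning bounds match up to a factor $\tilde O(\sqrt d)$.

The pre-computation algorithm extends the split into large and small terms of [3] from one sum to the columns of a matrix. It combines this split with multivariate mean estimation [15] and a graph spanner [16]. The learner applies length-squared sampling [17] to monomials and adapts the recursive regularization of [18, 19]. The lower bounds use the adversary method [20], and one instance uses the equal-or-orthogonal pairs of Cesa-Bianchi, Mansour and Shamir [12].

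Section 2 fixes the model. Section 3 treats pre-computation and Section 4 treats learning, each with an algorithm followed by a lower bound. Section 5 compares the results and states their limits. The appendices contain two deferred proofs and the known tools that we use.

## 2 Preliminaries

### 2.1 Notations

We write $\mathbb B^n$ for the unit ball and $\|\cdot\|$ for the Euclidean norm. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in all parameters, including $n$, $d$ and the inverse failure probability.

Fix $d\ge1$. The feature map $\psi$ has one component for each tuple $\mu=(j_1,\dots,j_k)\in[n]^k$ with $0\le k\le d$, namely $\psi_\mu(\mathbf x)=x_{j_1}\cdots x_{j_k}/\sqrt{d+1}$. The multinomial kernel is
$$\mathcal K_d(\mathbf x,\mathbf x')=\langle\psi(\mathbf x),\psi(\mathbf x')\rangle=f(\mathbf x\cdot\mathbf x'),\qquad f(z):=\frac1{d+1}\sum_{k=0}^dz^k .$$
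On $\mathbb B^n$ we have $\|\psi(\mathbf x)\|\le1$.

### 2.2 Cost of data access

**Data Input 1.** The vectors $\mathbf x_1,\dots,\mathbf x_m\in\mathbb B^n$ are the rows of a matrix $X$ with columns $X_j$. A quantum query is the map $|i,j,w\rangle\mapsto|i,j,w\oplus x_{ij}\rangle$. A classical query returns one entry. The *sphere case* adds the promise that $\|\mathbf x_i\|=1$ for all $i$, and the *ball case* does not.

The sphere case is Data Input 1 of [1], except that we allow any word length and ignore rounding errors. Our algorithms never put $i$ in superposition, so the separate row oracles of [1] suffice for them. Our lower bounds allow such superpositions. We write $K_{il}:=\mathcal K_d(\mathbf x_i,\mathbf x_l)$.

### 2.3 The learning model

**Definition 1 (Admissible distributions [1, 2]).** Let $u:\mathbb R\to[0,1]$ be a known non-decreasing $L$-Lipschitz function. A distribution $\mathcal D$ on $\mathbb B^n\times[0,1]$ is admissible if
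$$c(\mathbf x):=\mathbb E[y\mid\mathbf x]=u\big(\langle\mathbf v,\psi(\mathbf x)\rangle+\xi(\mathbf x)\big)$$
for some $\mathbf v$ and $\xi$ with $\|\mathbf v\|\le B$, $|\xi|\le\zeta$ and $\mathbb E_{\mathcal D}[\xi^2]\le\epsilon$.

**Definition 2 (Learner).** An $\epsilon_0$-learner chooses $m$ and receives $m$ independent examples from $\mathcal D$. It sees the labels for free and the vectors through Data Input 1. It outputs $\alpha\in\mathbb R^m$, which describes the hypothesis $h_\alpha(\mathbf x)=u(\sum_i\alpha_i\mathcal K_d(\mathbf x,\mathbf x_i))$. For every admissible $\mathcal D$, with probability at least $2/3$, it must achieve
$$\varepsilon(h_\alpha):=\mathbb E\big[(h_\alpha(\mathbf x)-c(\mathbf x))^2\big]\le\epsilon_0 .$$

Every algorithm in [1] has this output format. We write $\hat\varepsilon$ for the same error averaged over the sample, and set
$$M:=B^2L^2/\epsilon_0 .$$
Replacing $u(z),\mathbf v,\xi,\alpha$ by $u(z/L),L\mathbf v,L\xi,L\alpha$ turns $(B,L,\epsilon)$ into $(BL,1,L^2\epsilon)$. In algorithms and proofs we therefore take $L=1$.

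## 3 Optimal pre-computation of the kernel matrix

### 3.1 Quantum inner-product estimation

Call $\omega_j:=\|X_j\|^2$ the weight of column $j$. We first find and read the columns of large weight. For the remaining columns, we group the entries of each row by magnitude. Smaller entries require more samples in the mean estimation, but they are cheaper to sample, and the two effects cancel.

> **Algorithm 1: Q_Gram**
>
> **Input:** access to $X$, accuracy $\eta$, failure probability $\delta$. Put $t_{\max}=\lceil\log_4(4n/\eta^2)\rceil$.
>
> 1. From each non-zero row $i$, draw $\lceil\eta^{-1}\ln(4m/(\eta\delta))\rceil$ indices with probabilities $x_{ij}^2/\|\mathbf x_i\|^2$ (Facts 1 and 2). Let $H$ be the set of all indices drawn. Read the columns in $H$.
> 2. For each $i$ and each $0\le t\le t_{\max}$, let $J_{i,t}=\{j\notin H:4^{-t-1}<x_{ij}^2\le4^{-t}\}$. Estimate the vector $\sum_{j\in J_{i,t}}x_{ij}X_j$ to entrywise error $\eta/(2t_{\max}+2)$, as described in the proof below.
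> 3. **Output** as row $i$ the sum of these estimates and $\sum_{j\in H}x_{ij}X_j$.

**Theorem 1 (Q_Gram).** *Let $\eta,\delta\in(0,1)$. In the ball case, all entries of $XX^T$ can be estimated to error $\eta$, with probability $1-\delta$, using $\tilde O(m\sqrt{n/\eta}+m^2/\eta^2)$ quantum queries.*

*Proof.* If $n<1/\eta$, we read all of $X$, which is within the bound. Otherwise we run Algorithm 1. We choose the failure probabilities of the subroutines to sum to $\delta/2$.

If Line 1 draws $k$ indices per row, it misses column $j$ with probability at most $\prod_i(1-x_{ij}^2)^k\le e^{-k\omega_j}$. At most $m/\eta$ columns have weight above $\eta$. Hence, except with probability $\delta/4$,
$$\omega_j\le\eta\quad\text{for all }j\notin H. \tag{1}$$
Line 1 costs $\tilde O(m\sqrt{n/\eta}+m^2/\eta)$ queries.

The entries of row $i$ outside $H$ and all the $J_{i,t}$ satisfy $x_{ij}^2\le\eta^2/(16n)$. By Cauchy–Schwarz, they contribute at most $\eta/4$ to any inner product. The errors of Line 2 add up to at most $\eta/2$. It remains to implement Line 2.

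Fix $J=J_{i,t}$. If $4^{t+1}\eta\le1$, then $J$ is empty by (1) and we return zero. Otherwise put $s=\min\{4^{t+1},n\}$. Then
$$|J|\le s,\qquad s\eta\ge1,\qquad s\,x_{ij}^2\le4\ \text{ for } j\in J .$$

Inside $[8n]$, mark the elements of $J$ and the $s$ dummy indices $n+1,\dots,n+s$. Write the marked fraction as $\sin^2\phi$ and put $\phi_0=\sqrt{s/(8n)}$. Then $\phi_0\le\sin\phi\le\sqrt2\phi_0\le1/2$, so $\phi_0\le\phi\le\frac32\phi_0$. Let $2r+1$ be the largest odd integer that is at most $1/\phi_0$. Then $(2r+1)\phi\in[\frac13,\frac32]$.

Let $U$ prepare the uniform superposition over $[8n]$ and apply $r$ Grover iterations. It uses $O(\sqrt{n/s})$ queries, and all amplitudes of its output are non-negative. Every marked index has the same probability $p$. Since $\sin^2(1/3)>1/10$, the unknown number $q:=ps$ lies in $[1/20,1]$.

Define $Z(j)\in\mathbb R^{m+1}$ to be $(s\,x_{ij}X_j,0)$ for $j\in J$, to be $(\mathbf 0,1)$ for a dummy index, and to be zero otherwise. Evaluating $Z$ costs $O(m)$ queries. Under the distribution prepared by $U$,
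$$\mathbb EZ=q\Big(\sum_{j\in J}x_{ij}X_j,\ 1\Big),\qquad \mathbb E\|Z\|^2=q\Big(\sum_{j\in J}s\,x_{ij}^2\,\omega_j+1\Big)\le5s\eta .$$
Each single component of $Z$ has second moment at most $4$, because $\sum_jx_{lj}^2\le1$ for every $l$.

We estimate $\mathbb EZ$ to entrywise error $\eta'=\eta/(160(t_{\max}+1))$ and divide by the last component. The target entries lie in $[-1,1]$ and the estimate of $q$ is at least $1/40$. So the quotient has error at most $80\eta'$, as Line 2 requires.

Quantum mean estimation (Fact 3) needs $\tilde O(\sqrt{s/\eta})$ calls to $U$ and $Z$. Measuring and taking a median of means in each component needs $\tilde O(1/\eta^2)$ calls. With the cheaper of the two, the cost is
$$\tilde O\Big(\min\{\sqrt{s/\eta},\,\eta^{-2}\}\cdot(\sqrt{n/s}+m)\Big)\subseteq\tilde O\big(\sqrt{n/\eta}+m/\eta^2\big).$$
There are $\tilde O(m)$ pairs $(i,t)$. ∎

### 3.2 Removing the degree

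The function $f$ is steep only near $z=1$, where the two vectors are close. It therefore suffices to know the distances to relative error. We obtain them by applying Theorem 1 to $O(m)$ rescaled differences. Let $\rho_{il}:=\|\mathbf x_i-\mathbf x_l\|^2$.

**Lemma 1.** *Let $\eta\in(0,1/2]$ and $\tau\in(0,2]$. With $\tilde O(m\sqrt{n/\eta}+m^2/\eta^2)$ quantum queries one can find, with probability $1-\delta$, numbers $\hat\rho_{il}$ such that $|\hat\rho_{il}-\rho_{il}|\le\eta(\rho_{il}+\tau)$ for all pairs. The dependence on $1/\tau$ is polylogarithmic.*

*Proof.* Say that the estimates have resolution $r$ if $|\hat\rho_{il}-\rho_{il}|\le\eta(\rho_{il}+r)$ for all pairs. The zero estimates have resolution $4/\eta$. We show how to halve the resolution, so that $O(\log(4/(\eta\tau)))$ rounds suffice.

Given resolution $r$, put $w_{il}=\sqrt{2(\hat\rho_{il}+r)}$. Since $\eta\le1/2$,
$$\rho_{il}+r\le w_{il}^2\le3(\rho_{il}+r).$$
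Take a spanner of the complete graph with weights $w$ (Fact 4). It has $O(m)$ edges and stretch $\kappa=O(\log m)$. For each edge $e=(i,l)$, the vector $\mathbf z_e=(\mathbf x_i-\mathbf x_l)/w_e$ lies in $\mathbb B^n$, and one of its entries costs $O(1)$ queries. Estimate the Gram matrix of these vectors to error $\eta/(6\kappa^2)$ by Theorem 1.

Any pair $i,l$ is joined by a spanner path with $\sum_ew_e\le\kappa w_{il}$. Along this path, $\mathbf x_i-\mathbf x_l=\sum_e\pm w_e\mathbf z_e$. Expanding the squared norm with the estimated inner products gives $\rho_{il}$ with error at most
$$\frac{\eta}{6\kappa^2}\Big(\sum_ew_e\Big)^2\le\frac\eta2(\rho_{il}+r)\le\eta\Big(\rho_{il}+\frac r2\Big).\qquad∎$$

**Theorem 2 (Pre-computation, upper bound).** *Let $\epsilon_K,\delta\in(0,1)$. All entries of $K$ can be estimated to error $\epsilon_K$, with probability $1-\delta$, using*

- *$\tilde O(m\sqrt{n/\epsilon_K}+m^2/\epsilon_K^2)$ quantum queries in the sphere case;*
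- *$\tilde O(m\sqrt{nd/\epsilon_K}+m^2/\epsilon_K^2)$ quantum queries in the ball case.*

*Proof.* Apply Lemma 1 with $\eta=\epsilon_K/12$ and $\tau=2/d$. In the ball case, also estimate each $\|\mathbf x_i\|^2$ to error $\eta/d$ by Fact 1. In the sphere case these norms are known.

The inner product is $z=(\|\mathbf x_i\|^2+\|\mathbf x_l\|^2-\rho_{il})/2$, so $\rho_{il}/2\le1-z$. Substituting the estimates and clipping to $[-1,1]$ gives $\hat z$ with
$$|\hat z-z|\le2\eta\,(1-z+1/d).$$
Every $z'$ between $z$ and $\hat z$ then satisfies $1-z'+1/d\ge\frac12(1-z+1/d)$. Lemma 6(a) in Appendix A gives $|f(\hat z)-f(z)|\le12\eta$. ∎

### 3.3 Lower bound for the pre-computation

All our main lower bounds reduce from one problem.

**Definition 3 (Hidden sides).** Let $R\ge1$ and $1\le s\le N/2$ be integers. Independently for each block $r\in[R]$, draw a uniform bit $b_r$ and then independent uniform sets $A_r,A_r'\subseteq[N]$ with
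$$|A_r|=s-b_r,\qquad|A_r'|=s-1+b_r .$$
An algorithm makes membership queries to these $2R$ sets and guesses all the bits $b_r$.

**Lemma 2.** *If the expected fraction of correct guesses is at least $0.55$, then a quantum algorithm makes $\Omega(R\sqrt{sN})$ queries and a classical algorithm makes $\Omega(RN)$ queries.*

We prove this lemma in Appendix B.

**Theorem 3 (Pre-computation, lower bound).** *Let $m\ge2$, $n\ge5$ and $\epsilon_K\le1/40$. Estimating all entries of $K$ to error $\epsilon_K$ with probability $2/3$ requires*

- *$\Omega(m\min\{n,\sqrt{n/\epsilon_K}\})$ quantum queries in the sphere case;*
- *$\Omega(m\min\{n,\sqrt{nd/\epsilon_K}\})$ quantum queries in the ball case;*
- *$\Omega(mn)$ classical queries in either case.*

*Proof.* Take $R=\lfloor m/2\rfloor$ and $N=\lfloor(n-1)/2\rfloor$. Unused coordinates are zero, and unused rows are a fixed unit vector.

In the sphere case, let $s=\min\{\lfloor N/2\rfloor,\lfloor1/(40\epsilon_K)\rfloor\}$ and $\theta^2=1/(4d(2s-1))$. Block $r$ gives the two unit vectors
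$$\mathbf x_r^\pm=\big(\sqrt{1-1/(4d)},\ \theta\mathbf 1_{A_r},\ \pm\theta\mathbf 1_{A_r'}\big).$$
Their inner product is $1-2\theta^2|A_r'|$, which lies in $[1-1/(2d),1]$. By Lemma 6(b), the two possible kernel values differ by at least $2\theta^2\cdot d/4\ge1/(16s)>2\epsilon_K$.

In the ball case, let $s=\min\{\lfloor N/2\rfloor,\lfloor d/(40\epsilon_K)\rfloor\}$ and $\mathbf x_r^+=\mathbf x_r^-=\mathbf 1_{A_r}/\sqrt s$. The kernel value is $f(1-b_r/s)$. Since $f$ increases on $[0,1]$, Lemma 6(b) shows that the two possibilities differ by at least $\min\{d/(4s),1/8\}>2\epsilon_K$.

In both cases a query to $X$ costs $O(1)$ membership queries, and a correct estimate of $K$ reveals every $b_r$. Lemma 2 gives the bounds. ∎

## 4 Optimal learning

### 4.1 Sampling the monomials

On $\mathbb R^m$ we use the inner product $\langle a,a'\rangle_m=\frac1m\sum_ia_ia_i'$ and its norm $\|\cdot\|_m$. Put $G=K/m$ and $\mathbf w(a)=\frac1m\sum_ia_i\psi(\mathbf x_i)$. Then
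$$0\preceq G\preceq I,\qquad(Ga)_i=\langle\mathbf w(a),\psi(\mathbf x_i)\rangle,\qquad\langle a,Ga\rangle_m=\|\mathbf w(a)\|^2 .$$

For a tuple $\mu$, let $\Psi_\mu=(\psi_\mu(\mathbf x_i))_{i\in[m]}$ and $p_\mu=\|\Psi_\mu\|_m^2$. Note that $\sum_\mu p_\mu=\operatorname{tr}G\le1$. Define a random matrix $\Pi$ to be the orthogonal projector onto $\Psi_\mu$ with probability $p_\mu$, and zero with the remaining probability.

Then $\mathbb E\Pi=G$ and $\mathbb E\|\Pi a\|_m^2=\langle a,Ga\rangle_m$. So the average $\hat G$ of $\ell$ independent copies satisfies, for each fixed $a$,
$$0\preceq\hat G\preceq I,\qquad\mathbb E\|(\hat G-G)a\|_m^2\le\|\mathbf w(a)\|^2/\ell. \tag{2}$$

**Lemma 3.** *A copy of $\Pi$ can be generated with $n+md$ classical queries. Up to total variation distance $\delta$, it can be generated with $\tilde O(\sqrt{nd}+md)$ expected quantum queries.*

*Proof.* Choose $i\in[m]$ and $k\in\{0,\dots,d\}$ uniformly. Accept with probability $\beta=\|\mathbf x_i\|^{2k}$, where $\beta=1$ if $k=0$. On rejection, output zero. On acceptance, draw $j_1,\dots,j_k$ independently with probabilities $x_{ij}^2/\|\mathbf x_i\|^2$. The tuple $\mu$ appears with probability exactly $p_\mu$, and reading $\Psi_\mu$ takes at most $md$ queries. A classical algorithm does the sampling by reading row $i$.

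A quantum algorithm draws the indices by Fact 2, with error $\delta/2$. For the acceptance step, it draws $Y$ uniformly from $[0,1]$ and runs rounds $t=1,\dots,\lceil\log_2(16/\delta)\rceil$. Round $t$ estimates $\|\mathbf x_i\|^2$ to error $2^{-t}/d$ by Fact 1 and clips the result to $[0,1]$. This gives $\beta$ to error $2^{-t}$. Once an estimate is more than $2^{-t}$ away from $Y$, the algorithm stops, and it accepts if $Y$ is the smaller of the two. If no round decides, it rejects.

Let these estimates fail with total probability at most $\delta/4$. If none fails, every decision agrees with the test $Y<\beta$, and round $t$ is undecided only if $|Y-\beta|\le2^{1-t}$. Hence the acceptance step errs with probability at most $\delta/2$, and round $t$ is reached with probability $O(2^{-t})$. The expected cost is $\sum_t2^{-t}\,\tilde O(\sqrt{nd\,2^t})=\tilde O(\sqrt{nd})$. ∎

### 4.2 Alphatron with sampled monomials

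Assume $L=1$, $B\ge1$ and $1000\epsilon\le\epsilon_0\le1$. Set
$$\gamma=\epsilon_0/20,\qquad\lambda=\gamma/B^2,\qquad m=\lceil50B^2/\gamma^2\rceil .$$
Let $y\in\mathbb R^m$ be the vector of labels, and apply $u$ to vectors entrywise. We say that $a\in\mathbb R^m$ *has defect* $e\in\mathbb R^m$ if
$$\lambda a=y-u(Ga+e). \tag{3}$$
Defect zero describes a fixed point of the Alphatron update with weight decay.

Write $c$ and $\xi$ also for the vectors of their values on the sample. Call the sample *typical* if $\|\xi\|_m^2\le\gamma$ and $\|\mathbf w(y-c)\|\le\lambda B$. We have $\mathbb E\|\xi\|_m^2\le\gamma/50$. Also $\mathbb E\|\mathbf w(y-c)\|^2\le1/m$, because the terms $(y_i-c_i)\psi(\mathbf x_i)$ are independent, centered and of norm at most $1$. By Markov's inequality, the sample is typical with probability at least $1-2/50$.

**Lemma 4.** *Suppose that the sample is typical and that $a$ has defect $e$ with $\|e\|_m\le\sqrt\gamma$. Then $\|\mathbf w(a)\|\le4B$ and $\hat\varepsilon(h_{a/m})\le16\gamma$.*

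*Proof.* As in the analysis of [2], we use that a non-decreasing $1$-Lipschitz function satisfies
$$\langle u(z)-u(z'),z-z'\rangle_m\ge\|u(z)-u(z')\|_m^2. \tag{4}$$
Let $\mathbf w=\mathbf w(a)$, $z=Ga+e$ and $z_i^*=\langle\mathbf v,\psi(\mathbf x_i)\rangle+\xi_i$, so that $c=u(z^*)$. By (3), $\lambda\mathbf w=\mathbf w(y-c)-\mathbf w(u(z)-c)$. Taking the inner product with $\mathbf w-\mathbf v$ gives
$$\lambda\langle\mathbf w,\mathbf w-\mathbf v\rangle=\langle\mathbf w(y-c),\mathbf w-\mathbf v\rangle-\langle u(z)-c,\ z-z^*-e+\xi\rangle_m .$$

Put $t=\|\mathbf w-\mathbf v\|$ and $r=\|u(z)-c\|_m$. The left side is at least $\lambda t^2-\lambda Bt$. By (4), the right side is at most $\lambda Bt-r^2+2\sqrt\gamma\,r$. Therefore
$$\lambda(t-B)^2+(r-\sqrt\gamma)^2\le\lambda B^2+\gamma=2\gamma .$$
This gives $t\le3B$ and $r\le3\sqrt\gamma$. Finally, $\|u(Ga)-c\|_m\le r+\|e\|_m\le4\sqrt\gamma$. ∎

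**Lemma 5.** *Let $P\succeq\nu I$ be symmetric with $\nu\ge0$, and let $b\in\mathbb R^m$. The equation $\lambda a=y-u(Pa+b)$ has a unique solution $a$. If $\lambda a'=y-u(Pa'+b+e)$, then $\|a-a'\|_m\le\|e\|_m/(\lambda+\nu)$.*

*Proof.* Existence follows from Brouwer's theorem on $[-1/\lambda,1/\lambda]^m$. With $\Delta=a-a'$, inequality (4) reads $-\lambda\langle\Delta,P\Delta-e\rangle_m\ge\lambda^2\|\Delta\|_m^2$. Hence $(\lambda+\nu)\|\Delta\|_m^2\le\langle\Delta,e\rangle_m$. The case $e=0$ gives uniqueness. ∎

One could solve (3) with $\hat G$ in place of $G$, but the solution would depend on $\hat G$, and (2) would not apply to it. Instead we use logarithmically many fresh sketches and tie each solution more and more strongly to the earlier ones.

> **Algorithm 2: Alphatron_with_Sampled_Monomials**
>
> **Input:** labels $y$, access to $X$, link $u$. Put $\lambda_s=2^s\lambda$, $S=\lceil\log_2(1/\lambda)\rceil$, $\sigma=\sqrt\gamma/(2S+3)$ and $\ell=\lceil800(S+1)B^2/\sigma^2\rceil$.
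>
> 1. For $s=0,\dots,S$:
>    - Let $\hat G_s$ be the average of $\ell$ fresh copies of $\Pi$ (Lemma 3).
>    - Define $W_s(a)=\sum_{t<s}\lambda_t(a-a^t)$.
>    - Let $a^s$ solve $\lambda a=y-u(\hat G_sa+W_s(a))$.
> 2. **Output** $\alpha=a^S/m$.

Each equation in Line 1 has $m$ unknowns and is solved without queries.

**Theorem 4 (Learning, upper bound).** *Let $BL\ge1$ and $1000L^2\epsilon\le\epsilon_0\le1$. For every admissible distribution, Algorithm 2 uses $O(M/\epsilon_0)$ examples and achieves $\varepsilon(h_\alpha)\le\epsilon_0$ with probability at least $9/10$. It can be run with*
$$\tilde O\big(M\sqrt{nd}+M^2d/\epsilon_0\big)\ \text{quantum queries}\quad\text{or}\quad\tilde O\big(Mn+M^2d/\epsilon_0\big)\ \text{classical queries}.$$

*Proof.* Fix a typical sample, and suppose first that the copies of $\Pi$ are exact. Let $\bar a^s$ solve $\lambda a=y-u(Ga+W_s(a))$. This vector is determined before $\hat G_s$ is drawn. Let $E_s$ be the event $\|(\hat G_s-G)\bar a^s\|_m\le\sigma$. The linear part of $W_s$ is $(\lambda_s-\lambda)I$, so Lemma 5 applies at stage $s$ with $\lambda+\nu=\lambda_s$.

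Suppose that $E_t$ holds. Then $\bar a^t$ solves the equation for $a^t$ with the perturbation $(G-\hat G_t)\bar a^t$, so
$$\|a^t-\bar a^t\|_m\le\sigma/\lambda_t. \tag{5}$$
It also solves the equation for $\bar a^{t+1}$ with the perturbation $-\lambda_t(\bar a^t-a^t)$. By (5) this has norm at most $\sigma$, so $\|\bar a^{t+1}-\bar a^t\|_m\le\sigma/\lambda_{t+1}$.

Now suppose that $E_0,\dots,E_{s-1}$ hold. Summing a geometric series gives $\|\bar a^s-a^t\|_m\le2\sigma/\lambda_t$ for all $t<s$. Therefore
$$\|W_s(\bar a^s)\|_m\le2s\sigma\le\sqrt\gamma. \tag{6}$$
The vector $\bar a^s$ has defect $W_s(\bar a^s)$, so Lemma 4 gives $\|\mathbf w(\bar a^s)\|\le4B$. By (2) and Markov's inequality, $E_s$ fails with conditional probability at most $16B^2/(\ell\sigma^2)\le1/(50(S+1))$. Thus all of $E_0,\dots,E_S$ hold except with probability $1/50$.

In that case $a^S$ has defect $e=(\hat G_S-G)a^S+W_S(a^S)$. The operator norm of $\hat G_S-G$ is at most $1$, and $\lambda_S\ge1$. By $E_S$, (5) and (6),
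$$\|e\|_m\le(\sigma+\sigma/\lambda_S)+(2S\sigma+\sigma)\le(2S+3)\sigma=\sqrt\gamma .$$
Lemma 4 gives $\|\mathbf w(a^S)\|\le4B$ and $\hat\varepsilon(h_\alpha)\le16\gamma$. By Fact 5, except with probability $1/50$ over the sample,
$$\varepsilon(h_\alpha)\le16\gamma+\frac{16B}{\sqrt m}+\sqrt{\frac{\ln50}{2m}}\le19\gamma<\epsilon_0 .$$

The algorithm uses $(S+1)\ell=\tilde O(M)$ copies of $\Pi$, and $m=O(M/\epsilon_0)$. Lemma 3 gives the query bounds. In the quantum case, we make the total sampling error at most $1/100$ and stop at $100$ times the bound on the expected cost. The failure probabilities add up to $4/50+2/100=1/10$. ∎

### 4.3 Lower bound for learning

A coefficient vector refers to the training data implicitly, so a learner need not locate any coordinate in order to write down a hypothesis. We show that it must still learn a hidden bit about each of many points in order to scale the coefficients correctly.

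Some assumption on the link is needed, since a constant link makes learning trivial. Call $u$ *sigmoid-like* if
$$u(z)-u(z')\ge\tfrac L2(z-z')\quad\text{for }-\tfrac1{4L}\le z'\le z\le\tfrac1{4L}.$$
The sigmoid with $L=1/4$ and the ramp $\min\{1,\max\{0,\frac12+Lz\}\}$ both qualify.

**Theorem 5 (Learning, lower bound).** *Let $u$ be sigmoid-like, $BL\ge1$ and $\epsilon_0\le10^{-8}$. The following bounds hold for every $\epsilon_0$-learner, with any number of examples, even if $\xi=0$ and $y=c(\mathbf x)$.*

1. *In the ball case with $n\ge M^2d^2$, it makes $\Omega(M\sqrt{nd})$ quantum queries.*
2. *In the sphere case with $n\ge M^2$, it makes $\Omega(M\sqrt n)$ queries if it is quantum and $\Omega(Mn)$ queries if it is classical.*

*Proof.* Put $\theta=600\sqrt{\epsilon_0}\le1/8$, $R=2\lfloor B^2/(16\theta^2)\rfloor$ and $N=\lfloor n/3\rfloor$. Then $R=\Theta(M)$ and $R\le10^{-6}M$. From an instance of Definition 3, we form two points for each block $r$, padded with zeros.

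- In the ball case, $s=2d$ and $\mathbf x_{r,1}=\mathbf x_{r,2}=\mathbf 1_{A_r}/\sqrt s$.
- In the sphere case, $s=1$, $\mathbf x_{r,1}=(\mathbf 1_{A_r},\mathbf 1_{A_r'},\mathbf 0)$ and $\mathbf x_{r,2}=(\mathbf 1_{A_r},\mathbf 0,\mathbf 1_{A_r'})$. These unit vectors are equal if $b_r=0$ and orthogonal if $b_r=1$.

Let $\mathcal D$ pick $(r,k)$ uniformly from $[R]\times[2]$ and return $\mathbf x_{r,k}$ with label $u((-1)^r\theta)$. We can draw the pairs $(r,k)$ ourselves, supply the labels, and answer each coordinate query with $O(1)$ membership queries.

*The distribution is admissible.* Points of different blocks have disjoint supports, except with probability at most $R^2s^2/N\le1/100$. Assume that they do. Let $\varphi(\mathbf x)=\psi(\mathbf x)-\psi(\mathbf 0)$. Then
$$\langle\varphi(\mathbf x),\varphi(\mathbf x')\rangle=\langle\varphi(\mathbf x),\psi(\mathbf x')\rangle=f(\mathbf x\cdot\mathbf x')-f(0).$$
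So distinct support points have orthogonal vectors $\varphi$. Each point has $\|\mathbf x\|^2\ge1-1/(2d)$, which gives $\|\varphi(\mathbf x)\|^2\ge\frac{d}{2(d+1)}\ge\frac14$. Let $\mathbf v$ be the sum of $(-1)^r\theta\,\varphi(\mathbf x)/\|\varphi(\mathbf x)\|^2$ over the distinct support points, where $r$ is the block of $\mathbf x$. Then $\langle\mathbf v,\psi(\mathbf x_{r,k})\rangle=(-1)^r\theta$ and $\|\mathbf v\|^2\le8R\theta^2\le B^2$.

*The hypothesis depends on the bits.* Given the output $\alpha$, let $F(\mathbf x)=\sum_i\alpha_i\mathcal K_d(\mathbf x,\mathbf x_i)$ and $\beta=f(0)\sum_i\alpha_i$. Let $\bar\alpha_r$ be the sum of the $\alpha_i$ over the examples from block $r$. We know $\beta$ and all the $\bar\alpha_r$ without further queries. Orthogonality gives
$$\tfrac12\big(F(\mathbf x_{r,1})+F(\mathbf x_{r,2})\big)=\beta+g_{b_r}\bar\alpha_r. \tag{7}$$
Here $g_0=d/(d+1)$. In the sphere case, $g_1=g_0/2$. In the ball case, $g_1=f(1-1/(2d))-f(0)\le g_0-1/8$ by Lemma 6(b). In both cases $0<g_1/g_0\le7/8$.

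Call block $r$ *good* if $|F(\mathbf x_{r,k})-(-1)^r\theta|<\theta/20$ for $k=1,2$. Since $u$ is monotone and sigmoid-like, each other block contributes at least $(\theta/40)^2/(2R)$ to $\varepsilon(h_\alpha)$. So when the learner succeeds, the fraction of blocks that are not good is at most $3200\epsilon_0/\theta^2<1/100$.

*Decoding.* Select the odd blocks if $\beta\ge0$ and the even blocks otherwise. A selected block has $|(-1)^r\theta-\beta|\ge\theta$. If it is also good, then (7) gives
$$\frac{g_{b_r}\bar\alpha_r}{(-1)^r\theta-\beta}\in\Big(\frac{19}{20},\frac{21}{20}\Big).$$
Since $7/8<19/21$, at most one value of $b_r$ satisfies this condition. On a selected block we guess that value, or $0$ if there is none. On the other blocks we toss fair coins.

The expected fraction of correct guesses is at least $\frac14+0.99\cdot\frac23\cdot0.49>0.55$. Lemma 2 completes the proof. ∎

## 5 Discussion

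Table 1 compares the terms that depend on $n$. To express the learning bound of [1] in our notation, recall that its target error is $\epsilon_0=\Theta(L\sqrt\epsilon)$. It uses $m=\Omega(M/\epsilon_0)$ examples and $T=\Omega(M)$ iterations. The leading term $m^2Td\sqrt n/(L\sqrt\epsilon)$ of its Corollary 2 is therefore at least of order $M^3d\sqrt n/\epsilon_0^3$. Theorem 4 covers this target error whenever $BL\ge1$ and $L\sqrt\epsilon$ is below a constant.

| Task | Quantum, [1] | Quantum upper bound | Quantum lower bound | Classical, tight |
|---|---|---|---|---|
| Kernel matrix, sphere | $m^2d\sqrt n/\epsilon_K$ | $m\sqrt{n/\epsilon_K}$ | $m\sqrt{n/\epsilon_K}$ | $mn$ |
| Kernel matrix, ball | not stated | $m\sqrt{nd/\epsilon_K}$ | $m\sqrt{nd/\epsilon_K}$ | $mn$ |
| Learning, sphere | $M^3d\sqrt n/\epsilon_0^3$ or more | $M\sqrt{nd}$ | $M\sqrt n$ | $Mn$ |
| Learning, ball | not stated | $M\sqrt{nd}$ | $M\sqrt{nd}$ | $Mn$ |

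*Table 1: Coordinate queries for large $n$, without logarithmic factors.*

**Theorem 6 (Optimal query complexities).**

1. *Let $m\ge2$, $\epsilon_K\le1/40$ and $n\ge m^2/\epsilon_K^3$. Estimating the kernel matrix takes $\tilde\Theta(m\sqrt{n/\epsilon_K})$ quantum queries in the sphere case and $\tilde\Theta(m\min\{n,\sqrt{nd/\epsilon_K}\})$ in the ball case. It takes $\Theta(mn)$ classical queries.*
2. *Let $u$ be sigmoid-like, $BL\ge1$, $1000L^2\epsilon\le\epsilon_0\le10^{-8}$ and $n\ge(Md/\epsilon_0)^2$. In the ball case, learning in the sense of Definition 2 takes $\tilde\Theta(M\sqrt{nd})$ quantum queries and $\tilde\Theta(Mn)$ classical queries.*

*Proof.* Under these conditions on $n$, the first terms in Theorems 2 and 4 dominate, and reading all of $X$ costs $mn$. Theorems 3 and 5 give the matching lower bounds. Their classical sphere instances are also ball instances. ∎

In the range of part 2, the quantum advantage is $\tilde\Theta(\sqrt{n/d})$. It contains no polynomial factor in $B$, $L$, the target error or the noise parameters.

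Some condition on $n$ is necessary in part 1. Take $d=1$, $n=\lfloor1/(5\epsilon_K^2)\rfloor$ and $m=2n$. Let the rows be the standard basis together with $n$ vectors in $\{\pm1/\sqrt n\}^n$. An estimate of $K$ reveals all $n^2$ signs and hence their parity. This takes $\Omega(n^2)=\Omega(m\epsilon_K^{-2})$ queries [21], whereas $m\sqrt{n/\epsilon_K}=\Theta(m\epsilon_K^{-3/2})$. We have not determined the complexity for intermediate $n$.

We also leave open the exact dependence on $d$ for learning on the sphere. The gap is only logarithmic at the degrees used for two-layer networks in [1]. For very large $d$, the factor $\sqrt d$ can be avoided. Apply Theorem 2 with $\epsilon_K=\lambda\sqrt\gamma$ to obtain $\tilde K$, and take a solution of $\lambda a=y-u(\tilde Ka/m)$, which exists by Brouwer's theorem. Since $|a_i|\le1/\lambda$, its defect has norm at most $\sqrt\gamma$, and Lemma 4 applies. This learner is polylogarithmic in $d$ but has larger powers of $M$ and $1/\epsilon_0$.

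Finally, our lower bounds also bound the run time, while our upper bounds concern queries only. They do not address the second scenario of [1], in which the kernel matrix is given.

## Appendix A: Slope of the multinomial kernel

**Lemma 6.** *(a) For $z\in[-1,1]$, $|f'(z)|\le3/(1-z+1/d)$. (b) For $z\in[1-1/(2d),1]$, $f'(z)\ge d/4$.*

*Proof.* We have $f'(z)=\frac1{d+1}\sum_{k=1}^dkz^{k-1}$. For $z\ge0$,
$$0\le f'(z)\le\sum_{k=0}^{d-1}z^k\le\min\Big\{d,\frac1{1-z}\Big\}\le\frac2{1-z+1/d}.$$
For $z<0$, write $f'(z)=\frac1{d+1}\sum_{r=0}^{d-1}\sum_{k=r}^{d-1}z^k$. Each inner sum alternates with non-increasing magnitudes, so it has absolute value at most $1$. Hence $|f'(z)|\le1$, which proves (a).

For (b), Bernoulli's inequality gives $z^k\ge1/2$ for $k\le d$. So $f'(z)\ge\frac1{2(d+1)}\sum_{k=1}^dk=d/4$. ∎

## Appendix B: Proof of Lemma 2

Choose $r\in[R]$ uniformly and draw an input $I$ conditioned on $b_r=0$. Form $I'$ by deleting a uniform element $j$ from $A_r$ and adding a uniform non-element $j'$ to $A_r'$. Then $I'$ is distributed as an input conditioned on $b_r=1$. We regard $j$ and $j'$ as two query positions of block $r$.

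- Given $(r,I)$, position $j$ is uniform among $s$ positions and $j'$ among $N-s+1$.
- Given $(r,I')$, position $j$ is uniform among $N-s+1$ positions and $j'$ among $s$.

The expected fraction of correct guesses is at most $\frac12+\frac12\mathbb E[\Delta]$, where $\Delta$ is the total variation distance between the outputs on $I$ and $I'$. Let $Q$ be the number of queries.

*Quantum case.* We may assume that the algorithm is unitary until its final measurement. Let $\chi$ and $\chi'$ be its states on $I$ and $I'$ just before some query. Let $P_j$ project onto query position $j$, and let $P^{(r)}$ project onto all positions of block $r$. The query changes $\langle\chi|\chi'\rangle$ by at most
$$2\|P_j\chi\|\,\|P_j\chi'\|+2\|P_{j'}\chi\|\,\|P_{j'}\chi'\| .$$

Put $w=\mathbb E\|P^{(r)}\chi\|^2$ and $w'=\mathbb E\|P^{(r)}\chi'\|^2$. For each $r$, the equal mixture of $I$ and $I'$ is the unconditioned input distribution. Hence $(w+w')/2\le1/R$. By Cauchy–Schwarz and the two uniformity statements, the expected change is at most
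$$4\sqrt{\frac{ww'}{s(N-s+1)}}\le\frac6{R\sqrt{sN}} .$$
The initial states coincide, so the final states satisfy $\mathbb E[1-|\langle\chi|\chi'\rangle|]\le6Q/(R\sqrt{sN})$. Since $\Delta^2\le2(1-|\langle\chi|\chi'\rangle|)$, we get $(\mathbb E\Delta)^2\le12Q/(R\sqrt{sN})$. As $\mathbb E\Delta\ge0.1$, the quantum bound follows.

*Classical case.* Use the same randomness in both runs. They agree until $j$ or $j'$ is first queried. So if the outputs differ, then the run on $I$ queries $j'$ or the run on $I'$ queries $j$. Let $q$ and $q'$ be the expected numbers of queries to block $r$ in the two runs. As before, $(q+q')/2\le Q/R$. Therefore
$$0.1\le\mathbb E\Delta\le\frac{q+q'}{N-s+1}\le\frac{4Q}{RN}.\qquad∎$$

## Appendix C: Quantum subroutines and other tools

**Fact 1 (Summation [3, Theorem 1.2]).** Given quantum queries to $w\in[0,1]^n$, one can estimate $\|w\|_1$ to relative error $\eta$, with probability $1-\delta$, using $O(\sqrt{n\log(2/\delta)/\eta})$ queries. If this exceeds $n$, one reads all of $w$.

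**Fact 2 (Sampling [22]).** Given quantum queries to a non-zero $w\in[0,1]^n$, one can generate $k$ independent samples from $w/\|w\|_1$, up to total variation distance $\delta$, using $\tilde O(\sqrt{nk})$ queries.

This form also follows from Fact 1. Estimate $\|w\|_1$ within a constant factor. Give each index an independent Poisson number of tokens with mean proportional to $w_j$, so that the expected total is a large constant times $k+\log(1/\delta)$. Find all indices with a token by Grover search [3, Lemma 3.2], order the tokens at random, and keep the first $k$.

**Fact 3 (Mean estimation [15, Theorem 3.4]).** Let $U|0\rangle=\sum_j\sqrt{p_j}\,|j\rangle$, and let an oracle compute $Z(j)\in\mathbb R^k$ in binary. Suppose that $\sum_jp_j\|Z(j)\|^2\le V$ with $V\ge1$, and let $\eta\le1$. Then $\mathbb EZ$ can be estimated to entrywise error $\eta$, with probability $1-\delta$, using $\tilde O(\sqrt V\log(k/\delta)/\eta)$ calls to $U$, the oracle and their inverses.

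**Fact 4 (Spanners [16]).** A complete graph on $m\ge2$ vertices with positive edge weights has a subgraph with $O(m)$ edges in which every pair is joined by a path of weight at most $2\lceil\log_2m\rceil$ times the weight of its own edge. A greedy algorithm finds this subgraph.

**Fact 5 (Generalization [23]).** Let $u:\mathbb R\to[0,1]$ be $1$-Lipschitz. With probability $1-\delta$ over $m$ examples, every hypothesis $h=u(\langle\mathbf w,\psi(\cdot)\rangle)$ with $\|\mathbf w\|\le B'$ satisfies
$$\varepsilon(h)\le\hat\varepsilon(h)+\frac{4B'}{\sqrt m}+\sqrt{\frac{\ln(1/\delta)}{2m}} .$$
This is the Rademacher bound for a $[0,1]$-valued loss that is $2$-Lipschitz in $\langle\mathbf w,\psi(\mathbf x)\rangle$.
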